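\documentclass[a4paper,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\herm}{\mathrm{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Limit Theorem of Fast Variational
Block-Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast variational block-sparse Bayesian learning (BSBL) replaces infinitely
many updates of one hyperparameter by their limit. It rests on a theorem of
M\"oderl, Leitinger, Fleury, Pernkopf and Witrisal, which identifies this
limit as the first fixed point of the update function in the direction of the
initial step, or as infinity if there is none. Their proof computes the update
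function and shows that it increases by means of a spectral decomposition and
an inequality for Bessel functions.

We prove the theorem without computing the update function. Each half of an
update takes a mean in a one-parameter exponential family, so the derivative
of the update function is a product of two variances. This argument applies to
every hyperprior density for which the updates are defined. It also gives a
short proof that the expectation-maximization and variational updates agree.
Lastly, we determine exactly when a rank condition that is implicit in the
original theorem can be dropped.
\end{abstract}

\section{Introduction}

Many estimation problems in signal processing ask for a representation of the
data by a few columns of a large dictionary. Sparse Bayesian learning (SBL)
\cite{tipping2001} gives each weight a Gaussian prior and learns the precision
of this prior from the data. A column leaves the model when its precision
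tends to infinity. The precisions can be learned by expectation-maximization
(EM) or by variational Bayesian (VB) inference, and Palmer \emph{et al.}
\cite{palmer2005} showed that the two approaches agree. Both can require many
iterations. Fast variants therefore maximize the marginal likelihood over one
precision at a time \cite{tipping2003}, or jump to the limit of the repeated
updates of one precision \cite{shutin2011,pedersen2015}.

In block-sparse Bayesian learning (BSBL), a whole block of weights shares one
precision \cite{zhang2013,babacan2014}. The update function of this precision
may have several stable fixed points, and a fast algorithm must decide which
of them is reached. The main theorem of M\"oderl \emph{et al.}
\cite[Theorem~1]{moderl2025} answers this question for generalized inverse
Gaussian hyperpriors. Later work on SBL treats pruning under non-Gaussian
assumptions \cite{moderl2025b} and descent properties of the updates
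\cite{balaji2026}, but we know of no other proof of the theorem for blocks.

Most of the proof in \cite{moderl2025} is spent on showing that the update
function increases. A Cholesky factorization, the Woodbury identity and an
eigendecomposition first express the second moment of a block as a rational
function. This function is then differentiated. Finally, a quotient of
modified Bessel functions is shown to decrease, using recurrence relations and
a known monotonicity property with respect to the order. These steps form
Lemmas~1--3 and Appendices~A--C of that paper.

\subsection*{Contribution}

\begin{itemize}
\item We replace all three steps by one elementary fact, used twice: the mean
of $T$ under a density proportional to $e^{-sT}w$ has derivative $-\Var(T)$
with respect to $s$. This gives a short, self-contained proof of
\cite[Theorem~1]{moderl2025} and extends it to arbitrary hyperprior densities.
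The whole proof is in Section~\ref{sec:fast}.

\item We obtain the equivalence of the EM and VB updates
\cite[Theorem~2]{moderl2025} from the same fact.

\item The proof in \cite{moderl2025} inverts a matrix that is nonsingular only
if the dictionary columns of the updated block are linearly independent. We
settle the remaining dictionaries, for some of which the conclusion of the
theorem fails.
\end{itemize}

The ingredients are classical. The variance identity is a basic property of
exponential families \cite{brown1986}. Covariance formulas for the derivative
of an update appear in \cite{dempster1977} for EM and in \cite{giordano2015}
for mean-field inference, and the corresponding convexity property of Gaussian
scale mixtures is used in \cite{palmer2005}. The idea of reading off the limit
from the monotonicity of the update function is that of \cite{moderl2025}. Our
contribution is to observe that the variance identity supplies everything this
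idea requires.

\section{Overview of the BSBL Setting}
\label{sec:model}

\subsection{Signal Model and Priors}

The observation is $\bm{y}=\bm{\Phi}\bm{x}+\bm{e}$, where $\bm{e}$ is white
Gaussian noise with precision $\lambda$. The weight vector consists of blocks
$\bm{x}_1,\dots,\bm{x}_K$ of length $d$, and $\bm{\Phi}_k$ collects the
columns of $\bm{\Phi}$ that multiply $\bm{x}_k$. As in \cite{moderl2025}, we
put $\rho=\frac12$ for real signals and $\rho=1$ for complex signals.
Integrals over complex vectors are taken over their real and imaginary parts.

Given the precisions $\gamma_k>0$, the blocks are independent with densities
\begin{equation}\label{eq:prior}
p(\bm{x}_k|\gamma_k)
= C\gamma_k^{\rho d}\exp\{-\gamma_k\,\rho\,\bm{x}_k^\herm\bm{D}\bm{x}_k\},
\end{equation}
where $\bm{D}$ is a known positive definite matrix and
$C=\det(\rho\bm{D}/\pi)^{\rho}$. The precisions are independent with a common,
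possibly improper, hyperprior density $p(t)$, $t>0$. The hyperpriors of
\cite{moderl2025} are
\begin{equation}\label{eq:gig}
p(t)\propto t^{c-1}e^{-(at+b/t)/2}
\end{equation}
with $(a,b,c)$ in the set
\begin{equation}\label{eq:Theta}
\Theta=\{a\ge0,\ b>0\}\cup\{a\ge0,\ b=0,\ c>-\rho d\}.
\end{equation}

\subsection{Variational Updates}

Mean-field VB inference approximates the posterior by a product of proxy
densities for $\bm{x}$, $\lambda$ and each $\gamma_k$. An update makes one
factor proportional to the exponential of the log joint density averaged over
the other factors. We write $\langle\cdot\rangle_q$ for the mean under $q$.

Fix a block $i$ and freeze the proxies of $\lambda$ and of $\gamma_k$,
$k\ne i$. Their means are denoted by $\hat\lambda>0$ and $\hat\gamma_k>0$.
Pruned blocks, i.e., those with $\hat\gamma_k=\infty$, are deleted from the
model together with their columns. Put
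\begin{align}
T(\bm{x})&=\rho\,\bm{x}_i^\herm\bm{D}\bm{x}_i,\\
W(\bm{x})&=\exp\Big\{-\rho\hat\lambda\|\bm{y}-\bm{\Phi}\bm{x}\|^2
-\rho\sum_{k\ne i}\hat\gamma_k\bm{x}_k^\herm\bm{D}\bm{x}_k\Big\}.
\end{align}
By \eqref{eq:prior}, the only term of the log joint density that contains both
$\bm{x}$ and $\gamma_i$ is $-\gamma_iT(\bm{x})$. The updates of the two
remaining proxies are therefore
\begin{align}
q_{\bm{x}}(\bm{x};\gamma)&\propto e^{-\gamma T(\bm{x})}\,W(\bm{x}),
\label{eq:qx}\\
q_{\gamma_i}(t;v)&\propto e^{-vt}\,t^{\rho d}p(t),
\label{eq:qg}
\end{align}
where $\gamma$ is the current mean of $\gamma_i$ and $v$ is the current mean
of $T$. The new means are
\begin{equation}\label{eq:means}
v_i(\gamma)=\langle T\rangle_{q_{\bm{x}}(\cdot;\gamma)},
\qquad
m(v)=\langle t\rangle_{q_{\gamma_i}(\cdot;v)}.
\end{equation}
Alternating the two updates from a starting value $\gamma^{[0]}>0$ produces
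the sequence
\begin{equation}\label{eq:recurrence}
\gamma^{[n+1]}=f_i(\gamma^{[n]}),\qquad f_i=m\circ v_i .
\end{equation}
For the hyperprior \eqref{eq:gig}, $f_i$ is the update function of
\cite{moderl2025}.\footnote{Put $\hat a=a+2v$ and $\hat c=c+\rho d$. For
$b>0$, the standard integral
$\int_0^\infty t^{\alpha-1}e^{-(\hat at+b/t)/2}\,\mathrm{d}t
=2(b/\hat a)^{\alpha/2}K_\alpha(\sqrt{\hat ab})$
turns \eqref{eq:means} into the expression
$m(v)=\sqrt{b/\hat a}\,K_{\hat c+1}(\sqrt{\hat ab})/K_{\hat c}(\sqrt{\hat ab})$
used there. For $b=0$, the Gamma integral gives $m(v)=2\hat c/\hat a$. Our
proof needs neither formula.}

\subsection{Assumptions}

\begin{itemize}
\item[A1:] The density \eqref{eq:qg} can be normalized for every $v>0$.
\item[A2:] The matrix $\bm{\Phi}_i$ has full column rank.
\end{itemize}
Both assumptions hold in the setting of \cite{moderl2025}. Every hyperprior
\eqref{eq:gig} with $(a,b,c)\in\Theta$ satisfies A1, since $e^{-vt}$ ensures
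integrability at infinity and \eqref{eq:Theta} ensures it at zero. As for A2,
the quadratic part of $-\rho^{-1}\ln W$ is
\begin{equation}\label{eq:R}
R(\bm{x})=\hat\lambda\|\bm{\Phi}\bm{x}\|^2
+\sum_{k\ne i}\hat\gamma_k\bm{x}_k^\herm\bm{D}\bm{x}_k .
\end{equation}
It vanishes exactly when $\bm{x}_k=\bm{0}$ for all $k\ne i$ and
$\bm{\Phi}_i\bm{x}_i=\bm{0}$. Thus A2 says that $R$ is positive definite. This
is equivalent to the existence of the inverse $\hat{\bm{\Sigma}}_{\sim i}$ of
the matrix of $R$, on which \cite[Appendix~A and Algorithm~1]{moderl2025} are
built. Section~\ref{sec:analysis} shows what happens without A2.

\section{Limit of the Variational Updates}
\label{sec:fast}

The densities \eqref{eq:qx} and \eqref{eq:qg} have the same form.
Lemma~\ref{lem:tilt} treats both of them, Corollary~\ref{cor:f} composes the
two results, and Theorem~\ref{thm:limit} gives the limit.

\begin{lemma}\label{lem:tilt}
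Let $T\ge0$ and $w\ge0$ be measurable functions on an open subset of a
Euclidean space, and let every level set of $T$ have measure zero. Suppose
that $Z(s)=\int e^{-sT}w$ is finite and positive for all $s$ in an open
interval. Then the mean $\mu(s)$ of $T$ under the density $e^{-sT}w/Z(s)$ is
finite and differentiable on this interval, and
\begin{equation}\label{eq:tilt}
\mu(s)=-\frac{Z'(s)}{Z(s)}>0,\qquad \mu'(s)=-\Var(T)<0,
\end{equation}
where the variance is taken under the same density.
\end{lemma}

\begin{proof}
The interval is open and $T^je^{-\varepsilon T}$ is bounded for all
$j\ge0$ and $\varepsilon>0$. Hence dominated convergence allows us to
differentiate $Z$ twice under the integral sign. This gives $\mu=-Z'/Z$ and
\[
\mu'=-Z''/Z+(Z'/Z)^2=-\langle T^2\rangle+\langle T\rangle^2 .
\]
Since $T$ is nonnegative and not almost surely constant, its mean and variance
are positive.
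\end{proof}

\begin{corollary}\label{cor:f}
Under A1 and A2, the function $f_i=m\circ v_i$ is defined, positive,
continuous and strictly increasing on the closed half-line $[0,\infty)$.
\end{corollary}

\begin{proof}
By A1, Lemma~\ref{lem:tilt} applies to \eqref{eq:qg} for $v>0$. By A2, there
is an $\varepsilon>0$ such that $\rho R+\gamma T$ is positive definite for all
$\gamma>-\varepsilon$. For these $\gamma$, \eqref{eq:qx} is a Gaussian density
and Lemma~\ref{lem:tilt} applies to it as well. Hence $v_i$ and $m$ are
positive, and the chain rule yields
\begin{equation}\label{eq:product}
f_i'(\gamma)=\Var_{q_{\gamma_i}(\cdot;v_i(\gamma))}(t)\,
\Var_{q_{\bm{x}}(\cdot;\gamma)}(T)>0
\end{equation}
for all $\gamma>-\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:limit}
Assume A1 and A2, and let $\gamma^{[0]}>0$. Split the set
$\mathcal{G}_i=\{\gamma>0:f_i(\gamma)=\gamma\}$ into
$\mathcal{G}_i^-=\mathcal{G}_i\cap(0,\gamma^{[0]}]$ and
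$\mathcal{G}_i^+=\mathcal{G}_i\cap(\gamma^{[0]},\infty)$. Then the sequence
\eqref{eq:recurrence} tends to
\begin{equation}\label{eq:limit}
L=\begin{cases}
\infty & \text{if } f_i(\gamma^{[0]})>\gamma^{[0]},\
\mathcal{G}_i^+=\emptyset,\\
\min\mathcal{G}_i^+ & \text{if } f_i(\gamma^{[0]})>\gamma^{[0]},\
\mathcal{G}_i^+\ne\emptyset,\\
\max\mathcal{G}_i^- & \text{if } f_i(\gamma^{[0]})\le\gamma^{[0]}.
\end{cases}
\end{equation}
In particular, the minimum and the maximum exist in the respective cases.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:f}, applying $f_i$ preserves inequalities. Applying it
repeatedly to the pair $\gamma^{[0]},\gamma^{[1]}$ shows that the sequence is
monotone, so it has a limit $L\in[0,\infty]$. Applying it repeatedly to
$\gamma^{[0]}$ and a fixed point shows that the sequence never crosses a fixed
point. If $L$ is finite, then $L=f_i(L)>0$ by Corollary~\ref{cor:f}, and so
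$L\in\mathcal{G}_i$.

If $\gamma^{[1]}>\gamma^{[0]}$, it follows that $L$ belongs to
$\mathcal{G}_i^+\cup\{\infty\}$ and exceeds no element of this set. If
$\gamma^{[1]}\le\gamma^{[0]}$, it follows that $L$ belongs to
$\mathcal{G}_i^-$ and is exceeded by no element of this set. This is
\eqref{eq:limit}.
\end{proof}

\subsubsection*{Discussion of Theorem~\ref{thm:limit}}

The choice \eqref{eq:gig} gives \cite[Theorem~1]{moderl2025} for every block
size, for real and complex signals, and for all of $\Theta$. The cases $b>0$
and $b=0$ need no separate treatment.

The two monotonicity lemmas of that paper are instances of \eqref{eq:tilt}.
Its Lemma~2 states that $v_i$ decreases. Its Lemma~3 states that
$u^{-1/2}K_{\alpha+1}(\sqrt u)/K_\alpha(\sqrt u)$ decreases, and this function
is $m(u/2)$ for $(a,b,c)=(0,1,\alpha-\rho d)$. The rational expression for
$v_i$ in its Lemma~1 is still the means by which the algorithm computes
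$\mathcal{G}_i$, but the theorem does not depend on it.

Including the endpoint $\gamma=0$ in Corollary~\ref{cor:f} is what excludes
the limit $L=0$. At this step, \cite{moderl2025} appeals to the positivity of
$f_i$ on $(0,\infty)$. The map $\gamma\mapsto\gamma/2$ shows that this alone
is not sufficient, although the missing bound $f_i(0)>0$ can also be read off
from the formulas given there.

\section{Equivalence of the EM and VB Updates}
\label{sec:equivalence}

Lemma~\ref{lem:tilt} also yields \cite[Theorem~2]{moderl2025}, by the tangency
argument underlying the scalar case \cite{palmer2005}. Let the noise precision
be known, and let $Z(v)=\int_0^\infty e^{-vt}t^{\rho d}p(t)\,\mathrm{d}t$. By
\eqref{eq:prior}, the marginal prior of a block is
$p(\bm{x}_i)=C\,Z(\rho\,\bm{x}_i^\herm\bm{D}\bm{x}_i)$. EM-based BSBL starts
from a representation
$p(\bm{x}_i)=\sup_{\gamma>0}p(\bm{x}_i|\gamma)\varphi(\gamma)$ with
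$\varphi\ge0$. For $\bm{x}_i\ne\bm{0}$, this reads
\begin{equation}\label{eq:convex}
Z(v)=\sup_{\gamma>0}\gamma^{\rho d}\varphi(\gamma)e^{-v\gamma},\qquad v>0 .
\end{equation}
The E-step returns the posterior of $\bm{x}$ given the current precisions,
which is \eqref{eq:qx}. The M-step for block $i$ maximizes
$\langle\ln p(\bm{x}_i|\gamma)\rangle_{q_{\bm{x}}}+\ln\varphi(\gamma)$. In
other words, it selects a maximizer in \eqref{eq:convex} at
$v=\langle T\rangle_{q_{\bm{x}}}$.

\begin{theorem}\label{thm:em}
Assume A1. There is a function $\varphi$ for which \eqref{eq:convex} holds and
the supremum is attained for every $v>0$. For any $\varphi$ that satisfies
\eqref{eq:convex}, every maximizer equals the VB update $m(v)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tilt}, the function $s\mapsto\ln Z(s)+s\gamma$ has the
increasing derivative $\gamma-m(s)$. Hence $s=v$ minimizes $Z(s)e^{s\gamma}$
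over $s>0$ if and only if $\gamma=m(v)$. The choice
$\varphi(\gamma)=\gamma^{-\rho d}\inf_{s>0}Z(s)e^{s\gamma}$ therefore
satisfies \eqref{eq:convex}, and the supremum is attained at $m(v)$.

Now let $\varphi$ be any function satisfying \eqref{eq:convex}, and let
$\gamma$ be a maximizer at $v$. Then
$Z(s)e^{s\gamma}\ge\gamma^{\rho d}\varphi(\gamma)=Z(v)e^{v\gamma}$ for all
$s>0$, so $\gamma=m(v)$.
\end{proof}

Consequently, Theorem~\ref{thm:limit} also gives the limit of the repeated EM
updates of one precision.

\section{Analysis of Rank-Deficient Blocks}
\label{sec:analysis}

The recurrence \eqref{eq:recurrence} is defined even if A2 fails, because
$\rho R+\gamma T$ is positive definite for every $\gamma>0$. This case lies
outside the proof in \cite{moderl2025}, and \eqref{eq:limit} can then be
false. For example, take $\rho=1$, $K=1$, $d=2$, $\bm{D}=\bm{I}$,
$\bm{\Phi}=[1\ \ 0]$, $\bm{y}=0$, $\hat\lambda=1$ and
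$(a,b,c)=(0,0,-1)\in\Theta$. Then $v_1(\gamma)=(1+\gamma)^{-1}+\gamma^{-1}$
and $m(v)=1/v$, so
\[
f_1(\gamma)=\gamma\,\frac{1+\gamma}{1+2\gamma}<\gamma
\qquad\text{for all }\gamma>0 .
\]
There is no positive fixed point, and every sequence tends to zero. The next
theorem lists all such exceptions.

\begin{theorem}\label{thm:rank}
Let the hyperprior be \eqref{eq:gig} with $(a,b,c)\in\Theta$, let $\bm{\Phi}$
be arbitrary, and put $r=\rank\bm{\Phi}_i$.
\begin{enumerate}
\item[(i)] If $b>0$ or $c>-\rho r$, then \eqref{eq:limit} holds.
\item[(ii)] If $b=0$ and $c\le-\rho r$, then $\mathcal{G}_i=\emptyset$ and
$\gamma^{[n]}\to0$ for every starting value, unless $r=a=c=0$. In the latter
case, $f_i$ is the identity and \eqref{eq:limit} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

In particular, \eqref{eq:limit} is valid for every dictionary when $a=b=0$ and
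$c\ge0$, which is the setting on which \cite{moderl2025} concentrates.

\section{Conclusion}

The weights and the precision of a block interact through the single product
$\gamma_iT(\bm{x})$. For this reason, each half of a variational update
reverses order, and the full update preserves it. This proves the limit
theorem of fast variational BSBL without matrix decompositions or special
functions, and for any hyperprior density that admits the updates. The form of
the hyperprior matters when the fixed points are to be computed, and when the
columns of a block are linearly dependent.

\appendix[Proof of Theorem~\ref{thm:rank}]

Without A2, the proof of Corollary~\ref{cor:f} still shows that $f_i$ is
positive, continuous and increasing on $(0,\infty)$. The sequence is therefore
monotone, and the proof of Theorem~\ref{thm:limit} applies whenever its limit
is not zero.

We first describe $v_i$ near zero. Write $\bm{x}_i=\bm{u}+\bm{z}$, where
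$\bm{z}\in\ker\bm{\Phi}_i$ and $\bm{u}$ lies in the orthogonal complement of
this kernel for the inner product defined by $\bm{D}$. Then
$T=\rho\,\bm{u}^\herm\bm{D}\bm{u}+\rho\,\bm{z}^\herm\bm{D}\bm{z}$, and $W$
does not depend on $\bm{z}$. Under \eqref{eq:qx}, the vector $\bm{z}$ is thus
independent of the other variables. Its density is proportional to
$\exp\{-\gamma\rho\,\bm{z}^\herm\bm{D}\bm{z}\}$ on a space of dimension $d-r$,
so $\langle\bm{z}^\herm\bm{D}\bm{z}\rangle=(d-r)/\gamma$. Hence
\begin{equation}\label{eq:split}
v_i(\gamma)=\frac{\rho(d-r)}{\gamma}+\tilde v(\gamma),\qquad
\tilde v(\gamma)=\rho\langle\bm{u}^\herm\bm{D}\bm{u}\rangle .
\end{equation}
If $r=0$, then $\tilde v=0$. If $r>0$, then $R$ is positive definite in the
variables $\bm{u}$ and $\bm{x}_k$, $k\ne i$. As in Corollary~\ref{cor:f},
Lemma~\ref{lem:tilt} then shows that $\tilde v$ is positive and continuous on
$[0,\infty)$.

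Next, we bound $m$. By \eqref{eq:Theta}, the function $t\,q_{\gamma_i}(t;v)$
tends to zero at both ends of $(0,\infty)$. Its derivative is
\[
\Big[c+\rho d-\Big(v+\frac a2\Big)t+\frac{b}{2t}\Big]q_{\gamma_i}(t;v).
\]
Integrating this derivative and using Jensen's inequality gives
\begin{equation}\label{eq:parts}
\begin{split}
\Big(v+\frac a2\Big)m(v)&=c+\rho d+\Big\langle\frac b{2t}\Big\rangle\\
&\ge c+\rho d+\frac{b}{2m(v)} .
\end{split}
\end{equation}

\subsubsection*{Part (i)}
Suppose that $\gamma^{[n]}\to0$. Then $\gamma^{[n+1]}\le\gamma^{[n]}$ for all
$n$. We put $v=v_i(\gamma^{[n]})$ in \eqref{eq:parts}, so that
$m(v)=\gamma^{[n+1]}$, and insert \eqref{eq:split}. Since
$\gamma^{[n+1]}/\gamma^{[n]}\le1$, we obtain
\[
\Big(\tilde v(\gamma^{[n]})+\frac a2\Big)\gamma^{[n+1]}
\ge c+\rho r+\frac{b}{2\gamma^{[n+1]}} .
\]
The left-hand side tends to zero. This forces $b=0$ and $c\le-\rho r$,
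contrary to the hypothesis.

\subsubsection*{Part (ii)}
For $b=0$, \eqref{eq:split} and the equality in \eqref{eq:parts} give
\[
\frac{f_i(\gamma)}{\gamma}
=\frac{c+\rho d}{\rho(d-r)+\gamma\,\big(\tilde v(\gamma)+a/2\big)},
\]
where $0<c+\rho d\le\rho(d-r)$. If $r=a=c=0$, this quotient equals one.
Otherwise $r>0$, $a>0$ or $c<-\rho r$, and the quotient is less than one for
all $\gamma>0$. In that case $\mathcal{G}_i$ is empty and the sequence
decreases. A positive limit would be a fixed point, so the limit is zero.
\hfill$\square$

\end{document}
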